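\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\rn}{\ensuremath{\rho df_\bot^\neg}}
\newcommand{\B}{\ensuremath{\mathcal B}}
\newcommand{\spp}{\mathsf{sp}}
\newcommand{\scc}{\mathsf{sc}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\self}{\mathsf{self}}
\newcommand{\Cl}{\mathsf{Cl}}

\title{A Dichotomy for $\forall\exists$ Extensions of RDFS with\\
Classical Negative Statements, Inverse and Self}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Straccia and Casini added negated classes and properties and a restricted universal quantifier to RDFS. We ask which further kinds of statements such a language can afford.

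We call any first-order axiom schema a \emph{construct}. Our base language is theirs, read classically over infinite domains, together with keywords for inverse and self. We show that:
$(i)$ for every finite set of $\forall^*\exists^*$ constructs, equality included, ground entailment either is in P and has a finite sound and complete deductive system, or is coNP-hard and has no such system;
$(ii)$ the first case holds for a set exactly when it holds for each member, so there is a greatest class of such constructs, and this class goes beyond Krom sentences;
$(iii)$ the base language already expresses every universal equality-free construct of this class;
$(iv)$ for $\forall^*\exists^*\forall^*$ constructs there is no dichotomy between P and coNP-hard, unless P${}={}$NP; and
$(v)$ under the original four-valued semantics, universal equality-free constructs obey a different dichotomy for ground conclusions without quantifier, with the Horn constructs on the tractable side.
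\end{abstract}

\section{Introduction}

The core of RDF Schema (RDFS) is the triple language $\rho df$~\cite{MPG}. It owes much of its appeal to a small set of inference rules that decides ground entailment in polynomial time. Straccia and Casini~\cite{SC} extended it to a language \rn\ in which every class and property can be negated and a term $\star_c$ ranges over all instances of the class $c$. For instance,
\[
(\mathtt{dengue},\neg\mathtt{hasTreatment},\star_{\mathtt{nsaid}})
\]
says that no NSAID is a treatment for dengue. They left out, among others, the forms of statement
\begin{align}
&\text{``dengue has no treatment that causes bleeding'';}\label{no}\\
&\text{``every curable illness has some drug as a treatment''; and}\label{some}\\
&\text{``every MAO inhibitor interacts with every SSRI''.}\label{all}
\end{align}
Statement~\eqref{no} is a \emph{No}-statement of Darari et al.~\cite{Darari} with two triples. Such statements are excluded in~\cite{SC} because of the expected cost of disjunction.

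Which kinds of statements can be added without losing tractability and a finite set of rules? Since Brachman and Levesque~\cite{BL}, questions of this type have mostly been answered for one list of operators at a time. Here we answer it for all $\forall^*\exists^*$ axiom schemata at once. These include all No-statements, all existential rules, with or without disjunction and equality, and the usual normal forms of $\mathcal{SROIQ}$ axioms, for each fixed cardinality and chain length.

\paragraph{Contribution.}
Let \B\ be \rn\ under the first-order reading of \cite[Table~1]{SC}, over infinite domains, together with two keywords from OWL, inverse and self. Roughly, we call a construct \emph{tame} if, in any \B-context, every contradiction between one of its instances and a set of ground literals is already caused by two of the literals. For ground entailment we prove the following.
\begin{enumerate}
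\item Let $\Gamma$ be a finite set of $\forall^*\exists^*$ constructs. If all of them are tame, then $\B+\Gamma$ is in P and has a finite sound and complete deductive system. Otherwise it is coNP-hard and has no such system (Theorem~\ref{main}). No complexity assumption is used.
\item So, unless P${}={}$NP, any two tractable $\forall^*\exists^*$ extensions of \B\ have a tractable union (Corollary~\ref{union}). This is unusual for ontology languages: the union of the tractable logics $\mathcal{EL}$ and DL-Lite$_R$ captures the ExpTime-complete $\mathcal{ELI}$~\cite{BBL}.
\item Every tame universal equality-free construct is an abbreviation for \B-triples (Corollary~\ref{univ}). Among such languages, the classical reading of \rn\ is two keywords short of the greatest tractable one, unless P${}={}$NP.
\item With $\forall^*\exists^*\forall^*$ constructs, every problem in NP is polynomial-time Turing equivalent to entailment in some $\B+\Gamma$ (Theorem~\ref{rich}).
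\item Under the four-valued semantics of~\cite{SC}, and for $\star$-free conclusions, an extension of \rn\ by finitely many universal equality-free constructs is in P if they are Horn, and is coNP-hard otherwise (Theorem~\ref{four}).
\end{enumerate}
Classically, \eqref{no} and \eqref{some} turn out to be tractable and \eqref{all} is hard. With four values, \eqref{all} is tractable, and \eqref{no}, read as a disjunction of negated triples, is hard.

\paragraph{Related Work.}
The model for our result is Schaefer's dichotomy for propositional logic~\cite{Schaefer}. In description logic, Meier and Schneider~\cite{MS} classify the fragments of $\mathcal{ALC}$ given by sets of Boolean operators and quantifiers, and Artale et al.~\cite{ACKZ} chart the DL-Lite family. The closest tractable logic is DL-Lite with Krom concept and role inclusions, due to Kontchakov et al.~\cite{KRWZ}; all its axiom forms are tame. These works fix the patterns of quantification in advance. User-defined axiom schemata appear as ontology templates in~\cite{FLST}.

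Lutz and Wolter~\cite{LW} and Hernich et al.~\cite{HLPW} prove dichotomies and non-dichotomies for \emph{data} complexity, where the ontology is fixed. In our setting only the language is fixed, and the ontology is part of the input.

Several ideas below are borrowed. The link between majority operations, decomposition into pairs and local consistency is classical for finite domains~\cite{BP,JCC,FV}. Combining theories by exchanging simple consequences goes back to Nelson and Oppen~\cite{NO}. Equality-free $\forall^*\exists^*$ Krom sentences lie in Maslov's decidable class~\cite{BGG}. These results do not cover tame constructs, which need not be Krom or closed under majority products (Example~\ref{exotic}).

Section~\ref{prel} fixes notation and Section~\ref{ext} proves the dichotomy. Sections~\ref{beyond} and~\ref{fourval} treat the prefix $\forall^*\exists^*\forall^*$ and the four-valued semantics.

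\section{Preliminaries}\label{prel}

\paragraph{Syntax.}
There are disjoint infinite sets of \emph{individual}, \emph{class} and \emph{property names}. A \emph{class term} is a class name or its negation, and likewise for \emph{property terms}; $\neg\neg t$ is $t$. Table~\ref{triples} lists the triples of \B, where $a,b$ are individual names, $c,d$ class terms and $p,q$ property terms. Without the last row these are ground \rn-triples. A \emph{graph} is a finite set of triples. Blank nodes in a graph of premises can be treated as individual names. We do not consider blank nodes in conclusions.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l||l|l|}\hline
$(a,\type,c)$ & $c(a)$ & $(a,p,b)$ & $p(a,b)$\\
$(c,\scc,d)$ & $c(x)\to d(x)$ & $(p,\spp,q)$ & $p(x,y)\to q(x,y)$\\
$(c,\bot_{\mathsf c},d)$ & $c(x)\to\neg d(x)$ & $(p,\bot_{\mathsf p},q)$ & $p(x,y)\to\neg q(x,y)$\\
$(p,\dom,c)$ & $p(x,y)\to c(x)$ & $(p,\range,c)$ & $p(x,y)\to c(y)$\\
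$(a,p,\star_c)$ & $c(y)\to p(a,y)$ & $(\star_c,p,a)$ & $c(x)\to p(x,a)$\\ \hline
$(p,\inv,q)$ & $p(x,y)\leftrightarrow q(y,x)$ & $(c,\self,p)$ & $c(x)\to p(x,x)$\\ \hline
\end{tabular}
\caption{The triples of \B. Variables are universally quantified.}\label{triples}
\end{table}

\paragraph{Semantics.}
Until Section~\ref{fourval}, an \emph{interpretation} is a first-order structure with an infinite domain, $\neg$ is complement, and a triple means what Table~\ref{triples} says. Distinct names may denote the same element. The restriction to infinite domains matters only for sentences with equality.

A \emph{literal} is an atom $c(s)$ or $p(s,t)$, or its negation; it is never an equation. A \emph{clause} is a universally closed disjunction of \emph{at most two} literals, taken up to order and renaming of variables. The empty clause is $\bot$. Each triple amounts to one or two clauses. The negation of a clause can be asserted by ground literals with fresh names, so entailment and satisfiability are polynomial-time Turing equivalent.

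\paragraph{Deductive Systems.}
A \emph{fact} is a keyword applied to terms, with one keyword for each form of triple. A \emph{finite deductive system} is a finite set of rules $F_1,\dots,F_m/F$. The facts in a rule contain meta-variables, possibly under $\neg$, and may use auxiliary keywords. The system is \emph{sound and complete} if a triple $\tau$ is derivable from $G$, using only the names in $G$ and $\tau$, exactly when $G\models\tau$. Only polynomially many facts and rule instances exist over these names, so such a system decides entailment in polynomial time.

We will use three known results.

\begin{proposition}\label{known}\leavevmode
\begin{enumerate}
\item \cite{Raz,AB} Let $k=\lfloor n^{1/4}\rfloor$. No polynomial-size monotone circuits accept all $n$-vertex undirected graphs with a $k$-clique and reject all $(k-1)$-colourable ones.
\item \cite{FV} Every problem $Q$ in NP is polynomial-time equivalent to one in monotone SNP without inequality. That is, there is a universal equality-free relational sentence $\Theta$, with designated input relations, such that $Q$ is polynomial-time equivalent to deciding whether a given finite set of ground input atoms is consistent with $\Theta$.
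\item \cite{Ladner} If P${}\neq{}$NP, some problem in NP is neither in P nor NP-hard under polynomial-time Turing reductions.
\end{enumerate}
\end{proposition}

\section{Extending \B\ with Arbitrary Constructs}\label{ext}

\subsection{Syntax}

\begin{definition}[Construct]
A \emph{construct} is a first-order sentence $\varphi$ over individual, class and property names, possibly with equality. A \emph{statement} of $\varphi$ results from replacing these names by individual names, class terms and property terms, respectively, not necessarily distinct. It is written as a fact $\varphi(t_1,\dots,t_k)$.

For a finite set $\Gamma$ of constructs, a graph of $\B+\Gamma$ is a finite set of triples and of statements of constructs in $\Gamma$. \emph{Entailment in $\B+\Gamma$} asks whether $G\models\tau$, given such a graph $G$ and a triple $\tau$.
\end{definition}

\begin{example}[Running example]\label{running}
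Sentences \eqref{no}--\eqref{all} are statements of the constructs
\begin{align*}
\mathsf{no}(a,p,q,b)&:\ \forall x\,(\neg p(a,x)\lor\neg q(x,b)),\\
\mathsf{some}(c,p,d)&:\ \forall x\exists y\,((\neg c(x)\lor p(x,y))\land(\neg c(x)\lor d(y))),\\
\mathsf{all}(c,p,d)&:\ \forall x\forall y\,(c(x)\land d(y)\to p(x,y)).
\end{align*}
The last one is the triple $(\star_c,p,\star_d)$, which is not allowed in \rn.
\end{example}

The next proposition explains the choice of \B. In particular, $\neg$ and $\star$ together can link any two ground literals.

\begin{proposition}\label{clauses}
For every clause $C$ there is a \B-graph $G_C$ of bounded size, with fresh class and property names, such that an interpretation satisfies $C$ if and only if it can be expanded to a model of $G_C$. If $C$ is ground, $G_C$ uses neither $\inv$ nor $\self$.
\end{proposition}
\begin{proof}
For $\bot$ take $(c,\scc,\neg c)$ and $(\neg c,\scc,c)$. Write any other clause as $\lambda\to\mu$, a single literal $\mu$ as $\neg\mu\to\mu$. If $\lambda$ and $\mu$ share two variables, use $\spp$ and, if needed, $\inv$.

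Suppose they share exactly one variable $x$. Replace $C$ by $\lambda\to c(x)$ and $\neg\mu\to\neg c(x)$, with $c$ fresh. A model of $C$ is expanded by letting $c$ be the set of those $x$ for which some instance of $\lambda$ holds. Each of the two new clauses is one triple. Indeed, if $\lambda$ is $d(x)$, $p(x,y)$ or $p(y,x)$, use $\scc$, $\dom$ or $\range$. If it is $p(x,x)$, $p(a,x)$ or $p(x,a)$, use $(\neg c,\self,\neg p)$, $(a,\neg p,\star_{\neg c})$ or $(\star_{\neg c},\neg p,a)$.

Suppose they share no variable. We reduce to the previous case. With $e,g$ fresh, the clauses $e(x)\to g(x,y)$ and $g(x,y)\to e(y)$ make $e$ empty or full. It remains to say that $e$ is full if some instance of $\lambda$ holds, and likewise for $\neg e$ and $\neg\mu$. If $\lambda$ contains a variable $x$, use $\lambda\to e(x)$. Otherwise replace one occurrence of a name $a$ in $\lambda$ by $x$, obtaining $\lambda'$, and use $\lambda'\to h(x,y)$ and $h(a,y)\to e(y)$ with $h$ fresh. To expand a model of $C$, make $e$ and $g$ full if some instance of $\lambda$ holds and empty otherwise, and let $h(x,y)$ hold when $\lambda'$ holds of $x$.
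\end{proof}

\subsection{Semantics}

\begin{definition}[Tame construct]
A set $T$ of sentences has the \emph{pair property} if every finite set $L$ of ground literals, over any names, that is inconsistent with $T$ has a subset of size at most two that is inconsistent with $T$. A construct is \emph{tame} if $\{\alpha\}\cup K$ has the pair property for each of its statements $\alpha$ and each finite set $K$ of clauses.
\end{definition}

Call a prenex sentence \emph{Krom} if its matrix is a conjunction of equations and of disjunctions with at most two members, each a literal or an inequation.

\begin{proposition}\label{krom}
Every set of Krom sentences has the pair property. Hence Krom constructs are tame.
\end{proposition}
\begin{proof}
The \emph{majority product} of three interpretations has the product of their domains as its domain. Names are interpreted coordinatewise, and an atom holds if it holds in at least two coordinates. The same is then true of literals. Krom sentences are preserved: choose existential witnesses coordinatewise, and note that two of the three coordinates satisfy the same member of each disjunction.

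Suppose $L$ is minimally inconsistent with $T$ and contains distinct $\lambda_1,\lambda_2,\lambda_3$. The majority product of models of the three sets $T\cup(L\setminus\{\lambda_i\})$ satisfies $T\cup L$, a contradiction.
\end{proof}

\begin{example}
The constructs $\mathsf{no}$ and $\mathsf{some}$ are Krom and hence tame. So are symmetry, asymmetry, reflexivity, irreflexivity, $a=b$, $a\neq b$, and $c\sqsubseteq{\geq}n\,p.d$ for each $n$. The following are not tame. In each row the literals are inconsistent with the construct, while any two of them are consistent with it.
\begin{center}\small\upshape
\begin{tabular}{|l|l|}\hline
$\mathsf{all}(c,p,d)$ & $c(a),\ d(b),\ \neg p(a,b)$\\
$c\sqcap d\sqsubseteq e$ & $c(a),\ d(a),\ \neg e(a)$\\
$c\sqsubseteq\forall p.d$ & $c(a),\ p(a,b),\ \neg d(b)$\\
$c\sqsubseteq\{a\}$ & $c(b),\ d(b),\ \neg d(a)$\\
$p$ is transitive & $p(a,b),\ p(b,b'),\ \neg p(a,b')$\\
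$p$ is functional & $p(a,b),\ p(a,b'),\ d(b),\ \neg d(b')$\\
No-statement, $n\geq3$ triples, distinct properties & its atoms, with fresh names\\ \hline
\end{tabular}
\end{center}
\end{example}

\begin{example}[Tame but not Krom]\label{exotic}
For $i=1,2,3$, let $N_i$ say that $c_i$ and $d_i$ are both non-empty, and let $I_i$ say that they intersect. Let $\chi=\bigwedge_{i<j}(N_i\lor N_j)$, which is Krom after distributing and prenexing. Consider the existential construct $\varphi=\chi\land(I_1\lor I_2\lor I_3)$.

Fix a statement of $\varphi$, denoted by the same symbols, and a finite set $K$ of clauses. Let $J$ be the set of $i$ such that $I_i$ is consistent with $K$, and let $\psi=\chi\land\bigvee_{i\in J}N_i$. The disjunction is redundant if $|J|\geq2$, so $\psi$ is always equivalent to a Krom sentence. Under $K$, $\varphi$ implies $\psi$. Conversely, take a model of $\{\psi\}\cup K\cup L$ in which $N_i$ holds, with $i\in J$. Add to $L$ literals naming witnesses for all true $N_j$, and add $c_i(w),d_i(w)$ with $w$ fresh. Any two of these literals are consistent with $K$, so all of them are, by Proposition~\ref{krom}. Thus the same sets $L$ are consistent with $\{\varphi\}\cup K$ and with $\{\psi\}\cup K$, and $\varphi$ is tame.

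With indices modulo $3$, let $M_i$ make $c_i,d_i$ full, $c_{i+1},d_{i+1}$ non-empty and disjoint, and $c_{i+2},d_{i+2}$ empty. Each $M_i$ satisfies $\varphi$, but their majority product satisfies no $I_j$. So $\varphi$ is not equivalent to any Krom sentence.
\end{example}

\subsection{Deductive System for Tame Constructs}

Throughout this subsection, $\Gamma$ is a finite set of tame $\forall^*\exists^*$ constructs. Tameness concerns one statement at a time, whereas in a graph the witnesses required by one statement are subject to all the others. We show that it suffices for the statements to exchange clauses and equations.

There are finitely many shapes of clauses, so clauses can be written as facts with auxiliary keywords. So can equations between individual names, which we take to be unordered. Let $r\geq2$ be a constant depending only on $\Gamma$. It is fixed in the proof of Proposition~\ref{witness}.

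\begin{definition}[Deductive rules for $\B+\Gamma$]\label{rules}\leavevmode
\begin{enumerate}
\item From a triple infer its clauses, and from its clauses infer the triple.
\item From at most $r$ clauses and at most one statement, infer any clause or equation that they entail.
\item From $a=b$ and a fact, infer that fact with one occurrence of $a$ replaced by $b$.
\end{enumerate}
\end{definition}

Up to renaming there are finitely many such inferences, and substituting terms for names preserves entailment. So this is a finite and sound deductive system.

Fix a graph $G$ and a finite set $V$ of names containing those of $G$. Let $\Cl(G)$ be the set of facts derivable over $V$. Its equations form an equivalence relation on the individual names in $V$. Let $N$ be a set of representatives, and let $K$ be the set of clauses in $\Cl(G)$ whose individual names lie in $N$. Individual names outside $V$ are called \emph{new}.

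Consider sets $L$ of ground literals whose predicates are in $V$ and whose arguments are in $N$ or new. Such a set \emph{falsifies} a ground clause if it contains the complement of each of its literals. It is \emph{admissible} if it falsifies no ground instance of a clause in $K$. Since $K$ contains the tautologies, admissible sets contain no complementary pair. A set of literals over $D\supseteq N$ is \emph{complete} if it decides every atom over $D$. A complete admissible set is the same thing as a structure on $D$ that satisfies $K$. We will use the following observation.

\begin{quote}
$(*)$ Let $T$ consist of at most $r$ clauses of $K$ and at most one statement of $\Cl(G)$ with individual names in $N$. Then every admissible set of at most two literals is consistent with $T$.
\end{quote}

Otherwise $T$ entails the disjunction of the complements. New names do not occur in $T$, so they can be replaced by variables. By rule~2 the resulting clause is in $K$, and the set falsifies one of its instances.

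\begin{proposition}[Completion]\label{completion}
Every admissible set over $D\supseteq N$ extends to a complete admissible set over $D$.
\end{proposition}
\begin{proof}
By Zorn's lemma there is a maximal admissible extension $L$ over $D$. Suppose it does not decide the atom $\lambda$. Then $L\cup\{\lambda\}$ falsifies an instance that contains $\neg\lambda$, and $L\cup\{\neg\lambda\}$ falsifies one that contains $\lambda$. These instances have at most two other literals in total, whose complements are in $L$. Those complements are inconsistent with two clauses of $K$, contrary to $(*)$.
\end{proof}

\begin{proposition}[Witnesses]\label{witness}
Let $\alpha=\forall\bar x\exists\bar y\,\psi$ be a statement in $\Cl(G)$ with individual names in $N$. Let $A$ be a complete admissible set over a finite $D\supseteq N$, and let $\bar a$ be a tuple in $D$. Then $A$ extends to a complete admissible set over a finite $D'\supseteq D$ in which $\exists\bar y\,\psi(\bar a,\bar y)$ holds.
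\end{proposition}
\begin{proof}
Let $E$ consist of the entries of $\bar a$ and the individual names of $\alpha$. A literal is \emph{local} if its predicate occurs in $\alpha$ and each of its arguments is a variable or lies in $E$. A local literal $\mu$ is \emph{forced} if there are $C_\mu\in K$ and $\lambda_\mu\in A$ such that $\neg\lambda_\mu\lor\mu$ is an instance of $C_\mu$, not necessarily ground. Choose one such pair for each forced $\mu$, up to renaming of variables.

Let $K'$ consist of the chosen $C_\mu$ and of all clauses of $K$ that have only local literals. Let $L$ consist of
\begin{itemize}
\item the chosen $\lambda_\mu$ and all local literals of $A$; and
\item $d_{uv}(u)$ and $\neg d_{uv}(v)$ for all distinct $u,v\in E$, with fresh class names $d_{uv}$.
\end{itemize}
The size of $E$ and the number of predicates of $\alpha$ are bounded in terms of $\Gamma$. Hence so are $|K'|$ and $|L|$. Let $r\geq2$ be a bound for both.

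\emph{The set $\{\alpha\}\cup K'\cup L$ has a model.} Otherwise, by tameness, some $L'\subseteq L$ of size at most two is minimally inconsistent with $\{\alpha\}\cup K'$. By $(*)$, $L'$ is not contained in $A$, so it mentions some $d_{uv}$. This name occurs nowhere else, so minimality gives $L'=\{d_{uv}(u),\neg d_{uv}(v)\}$. Thus $\{\alpha\}\cup K'$ is satisfiable and entails $u=v$. Neither $u$ nor $v$ is new, since a new name could be reinterpreted. So rule~2 derives $u=v$ for distinct representatives, which is impossible.

Let $M$ be such a model. The names in $E$ denote distinct elements of $M$, and we identify them with these elements. Choose $\bar b$ with $M\models\psi(\bar a,\bar b)$. Let $W$ be the set of entries of $\bar b$ outside $E$, regarded as new names outside $D$. Let $A_1$ be the set of literals over $E\cup W$ that use predicates of $\alpha$ and are true in $M$.

\emph{The set $A\cup A_1$ is admissible.} Suppose it falsifies an instance of $C\in K$. The set $A$ alone does not. If $A_1$ alone does, then all literals of $C$ are local. So $C\in K'$ and $C$ fails in $M$, a contradiction. Hence the instance is $\neg\lambda\lor\mu'$ with $\lambda\in A$ and $\neg\mu'\in A_1$. Replace the members of $W$ in $\mu'$ by variables, obtaining $\mu$. No member of $W$ occurs in $C$ or in $\lambda$, so $\neg\lambda\lor\mu$ is still an instance of $C$. Thus $\mu$ is forced. Since $M$ satisfies $C_\mu$ and $\lambda_\mu$, it satisfies every instance of $\mu$, including $\mu'$. This contradicts $\neg\mu'\in A_1$.

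Now complete $A\cup A_1$ over $D'=D\cup W$ by Proposition~\ref{completion}. The result agrees with $M$ on all atoms and equations of $\psi(\bar a,\bar b)$.
\end{proof}

\begin{proposition}[Model existence]\label{model}
Every finite admissible set $L$ holds in a countable model of $G$ in which the names in $N$ and the new names of $L$ denote pairwise distinct elements.
\end{proposition}
\begin{proof}
Complete $L$ over a finite set containing $N$. Build an increasing chain of finite complete admissible sets by alternating two steps: add a new name and apply Proposition~\ref{completion}; apply Proposition~\ref{witness} to a pair $(\alpha,\bar a)$. Arrange that every pair is eventually treated.

The union is an infinite structure. It satisfies $K$ and all statements of $\Cl(G)$ with individual names in $N$, because a quantifier-free formula stays true in extensions. Let each remaining individual name of $V$ denote its representative. By rules~1 and~3, we obtain a model of $G$.
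\end{proof}

\begin{proposition}[Completeness]\label{complete}
Every clause and triple over $V$ that $G$ entails is in $\Cl(G)$. Moreover, $G$ has the pair property.
\end{proposition}
\begin{proof}
Let $G\models C$. By soundness and rule~3, we may assume that the individual names of $C$ lie in $N$. Replace its variables by distinct new names and complement its literals. By Proposition~\ref{model}, the resulting set is not admissible. So a clause of $K$ subsumes $C$, and rule~2 derives $C$. Triples follow by rule~1.

Let $L$ be a finite set of ground literals inconsistent with $G$. Choose $V$ to contain its names, and replace individual names by their representatives. The result is not admissible, so at most two of its literals falsify an instance of a clause entailed by $G$.
\end{proof}

\subsection{The Dichotomy}

The converse holds for constructs of any quantifier prefix.

\begin{proposition}\label{hard}
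If $\Gamma$ contains a construct that is not tame, then entailment in $\B+\Gamma$ is coNP-hard and has no finite sound and complete deductive system.
\end{proposition}
\begin{proof}
There are a statement $\alpha$, a finite set $K$ of clauses, and ground literals $\lambda_1,\dots,\lambda_m$ with $m\geq3$ that are minimally inconsistent with $\{\alpha\}\cup K$. Put $T=\{\alpha\}\cup K\cup\{\lambda_4,\dots,\lambda_m\}$. Any two of $\lambda_1,\lambda_2,\lambda_3$ are consistent with $T$, but all three are not.

Let $\Phi$ be a propositional 3-CNF. Identify each variable $v$ with an atom $c_v(o)$. For each conjunct $j=l_1\lor l_2\lor l_3$, take a copy $T^j,\lambda^j_1,\lambda^j_2,\lambda^j_3$ in which all names are fresh, and add the clauses $l_i\lor\lambda_i^j$ for $i=1,2,3$. Proposition~\ref{clauses} turns this into a graph $G_j$ of bounded size. Let $G_\Phi=\bigcup_jG_j$.

In a model of $G_\Phi$, each $j$ has a false $\lambda^j_i$ and hence a true $l_i$. Conversely, take an assignment satisfying $\Phi$. For each $j$ pick a true $l_i$ and a model of $T^j$ in which the two literals other than $\lambda_i^j$ hold. By the L\"owenheim--Skolem theorem, these models can be taken on one countably infinite domain. They interpret disjoint sets of names, so they combine with the assignment and expand to a model of $G_\Phi$. Hence, for a fresh $c$, $G_\Phi\models(o,\type,c)$ if and only if $\Phi$ is unsatisfiable.

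Suppose there is a finite sound and complete system. Express $(k-1)$-colourability of an undirected graph on $n$ vertices by a 3-CNF that consists of a fixed part and of one fixed group of conjuncts for each edge present. Each fact or name that can occur in $G_\Phi$ is then either always present, or present exactly when one of certain edges is. There are polynomially many facts and rule instances over these names. Unrolling the application of the rules gives a monotone circuit of polynomial size that accepts exactly the graphs that are not $(k-1)$-colourable. This contradicts Proposition~\ref{known}.1.
\end{proof}

Propositions~\ref{complete} and~\ref{hard} together give our main result.

\begin{theorem}[Dichotomy]\label{main}
Let $\Gamma$ be a finite set of $\forall^*\exists^*$ constructs, possibly with equality. Consider classical entailment of ground triples in $\B+\Gamma$ over infinite domains.
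\begin{enumerate}
\item If every construct in $\Gamma$ is tame, entailment is in P and has a finite sound and complete deductive system.
\item Otherwise, entailment is coNP-hard and has no such system.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{union}
Let $\Gamma_1,\Gamma_2$ be finite sets of $\forall^*\exists^*$ constructs. If $\B+\Gamma_1$ and $\B+\Gamma_2$ have finite sound and complete deductive systems, so has $\B+(\Gamma_1\cup\Gamma_2)$. Unless P${}={}$NP, the same holds for membership in P.
\end{corollary}

For constructs in the style of RDFS the criterion is more concrete, and the two extra keywords are not needed.

\begin{corollary}\label{univ}
Let $\Gamma$ be a finite set of universal equality-free constructs. If each is equivalent to a conjunction of clauses, then their statements are expressible in \B\ with fresh names, and classical ground entailment is NL-complete. Otherwise it is coNP-complete. Both complexity claims hold with or without $\inv$ and $\self$.
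\end{corollary}
\begin{proof}
Suppose $\{\varphi\}$ has the pair property, and put the matrix of $\varphi$ in conjunctive normal form. Negating a conjunct and replacing its variables by fresh names gives a set of literals inconsistent with $\varphi$. So $\varphi$ entails a part of that conjunct with at most two literals, and $\varphi$ is equivalent to a conjunction of clauses.

Therefore, in the second case the proof of Proposition~\ref{hard} applies with $K=\emptyset$. It then uses only ground clauses, which need neither $\inv$ nor $\self$. In the first case, expressibility follows from Proposition~\ref{clauses}.

For the upper bounds, Herbrand's theorem reduces entailment to the unsatisfiability of polynomially many ground instances. In the first case these form a 2-CNF computable in logarithmic space. NL-hardness follows from reachability along $\scc$.
\end{proof}

\begin{remark}[Testing tameness]
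Tameness was used only in Proposition~\ref{witness}, with at most $r$ clauses and $r$ literals. By Propositions~\ref{clauses} and~\ref{complete}, this bounded form implies full tameness. So finitely many satisfiability tests determine both whether a $\forall^*\exists^*$ construct is tame and what its rules are. These tests are effective, for instance, if the construct is also given in two-variable logic with counting. That logic is decidable~\cite{GOR}, and it expresses clauses and, with a fresh property, infinity of the domain. For arbitrary constructs, Theorem~\ref{main} asserts only that the rules exist.
\end{remark}

\begin{remark}[Higher arity]
The proof of Theorem~\ref{main} needs arity at most two only in Proposition~\ref{clauses}. So the theorem also holds for predicates of any bounded arity, if all two-literal clauses are taken as the base language.
\end{remark}

\section{Beyond $\forall^*\exists^*$ Constructs}\label{beyond}

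With one more block of quantifiers, a property can carry information that no triple controls. For distinct elements $x,x'$, let $\delta_g(x,x')$ be the set of all $w\notin\{x,x'\}$ such that $g$ differs on $(x,w)$ and $(x',w)$, or on $(w,x)$ and $(w,x')$. We say that $g$ \emph{marks} a set if the set has finite odd size and is of the form $\delta_g(x,x')$. For each fixed size, this is an $\exists^*\forall^*$ condition on the members of the set. Complementing or inverting $g$ does not change the marked sets.

Let $\nu(g)$ say that for every $x$ there are $y_1,\dots,y_4$ such that $(g(x,y_i),g(y_i,x))$ takes all four pairs of truth values. This is a $\forall\exists^*$ Krom construct, so it is tame.

Let $G_0$ be a satisfiable graph of $\B+\{\nu\}$, and let $P$ be the set of property names in its $\nu$-statements. For $g,h\in P$, write $g\sim h$ if $G_0$ entails one of the four equivalences between $g(x,y)$ and $(\neg)h(x,y)$ or $(\neg)h(y,x)$. By Proposition~\ref{complete}, $\sim$ is computable in polynomial time. Equivalent names mark the same sets, and there is no other restriction.

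\begin{proposition}[Independence]\label{indep}
Let $Z$ be a finite set. For each $\sim$-class $\gamma$, let $\mathcal F_\gamma$ be a family of subsets of $Z$ of odd size. Then $G_0$ has a model containing $Z$ in which each $g\in\gamma$ marks exactly the sets in $\mathcal F_\gamma$.
\end{proposition}
\begin{proof}
Use the notation of Section~\ref{ext} for $G_0$. Since $G_0$ is satisfiable and equality-free, it entails no equation between distinct names. So $K$ consists of all entailed clauses over $V$. A \emph{$P$-literal} has its predicate in $P$ and two distinct new names as arguments.

\emph{Different pairs do not interact.} Choose any pairs $\{u,v\}$ of distinct new names, and let $A$ be an admissible set with no literal on a chosen pair. Add, on each chosen pair, an admissible set of $P$-literals. We claim that the result is admissible. A falsified instance would come from a clause of $K$ with a literal $(\neg)g(x,y)$, where $g\in P$ and the variables $x,y$ are sent to a chosen pair. The clause has a second literal, which lacks $x$ or $y$, since the added set is admissible. By $\nu(g)$, the missing variable can always be chosen to falsify the first literal. So the second literal is by itself a clause of $K$, and $A$ cannot falsify it. An added literal cannot falsify it either, because each added set is admissible.

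\emph{One class can be switched on its own.} Fix a pair $(u,v)$, a class $\gamma$, and $\lambda=g(u,v)$ with $g\in\gamma$. For $P$-literals on this pair, write $\mu\leq\mu'$ if $G_0\models\mu\to\mu'$. A set of them is admissible if and only if it has no members with $\mu\leq\neg\mu'$. By $\nu$, we never have $\mu\leq\neg\mu$.

Let $U$ be the set of literals strictly above $\lambda$ or strictly above $\neg\lambda$. Suppose $\mu,\mu'\in U$ and $\mu\leq\neg\mu'$. If both lie above $\lambda$, then $\lambda\leq\neg\lambda$, and symmetrically for $\neg\lambda$. If $\lambda<\mu$ and $\neg\lambda<\mu'$, then $\mu\leq\neg\mu'\leq\lambda$. All of this is impossible, so $U$ is admissible.

By Proposition~\ref{completion}, extend $U$ to an admissible set $s_\gamma$ of $P$-literals that decides all of them on the pair. Obtain $s'_\gamma$ by complementing the members equivalent to $\lambda$ or $\neg\lambda$. Everything strictly above a changed literal lies in $U$ and is unchanged, so $s'_\gamma$ is admissible too. The sets $s_\gamma$ and $s'_\gamma$ differ on $h\in P$ exactly when $h\in\gamma$.

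\emph{The model.} Regard the members of $Z$ as new names, and take a further new name $x_\gamma$ for each $\gamma$. Put $s_\gamma$ on every pair $(x_\gamma,z)$ with $z\in Z$. This set is admissible, so Proposition~\ref{model} gives a model $M$. Replace each element $w$ of $M$ by copies $(w,i)$, $i\in\mathbb N$, which inherit all atoms from their first coordinates. Identify $w$ with $(w,0)$.

For each $\gamma$ and $S\in\mathcal F_\gamma$, reserve infinitely many copies of $x_\gamma$ of odd index, using different copies for different $S$. For each such copy $x$ and each $z\in S$, delete all literals on the pair $(x,z)$ and insert $s'_\gamma$. The result is admissible; complete it by Proposition~\ref{completion}. It satisfies the $\nu$-statements, because the copies of positive even index are untouched and serve as witnesses. So it is a model of $G_0$.

\emph{The marked sets.} Let $g\in\gamma$, and let $X(x)$ be the set of $w$ such that $g$ was changed on $\{x,w\}$. It equals $S$ if $x$ was reserved for $\gamma$ and $S$. It is infinite if $x\in\bigcup\mathcal F_\gamma$, and empty otherwise.

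Let $x\neq x'$. If $g$ distinguishes their first coordinates at some element of $M$, the untouched copies of that element make $\delta_g(x,x')$ infinite. Otherwise $\delta_g(x,x')$ is the symmetric difference of $X(x)$ and $X(x')$, with $x,x'$ removed. If exactly one of these two sets is infinite, it is infinite. If both are, it is a union of reserved blocks, so it is empty or infinite. If both are finite, then $x,x'$ lie in neither, and the size is odd exactly when one set is in $\mathcal F_\gamma$ and the other is empty. Every $S\in\mathcal F_\gamma$ arises in this way, from a reserved and an untouched copy of $x_\gamma$.
\end{proof}

\begin{theorem}\label{rich}
For every problem $Q$ in NP there is a finite set $\Gamma$ of $\forall^*\exists^*\forall^*$ constructs with equality such that classical ground entailment in $\B+\Gamma$ is polynomial-time Turing equivalent to $Q$. If P${}\neq{}$NP, then for some such $\Gamma$ entailment is neither in P nor coNP-hard.
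\end{theorem}
\begin{proof}
Take $\Theta$ from Proposition~\ref{known}.2; we may assume that all arities are positive. Fix distinct odd numbers $n_{R,j}\geq5$, one for each relation $R$ of $\Theta$ and each of its argument positions $j$.

A property $g$ defines a structure $S_g$. Its elements are those $v$ for which $g$ marks $\{v\}$. For such elements, $R(v_1,\dots,v_k)$ holds if some $t$ lies in a marked set of size $3$ and, for every $j$, lies together with $v_j$ in a marked set of size $n_{R,j}$. These definitions are $\exists^*\forall^*$.

Every finite structure is obtained in this way from a family of sets, which we call its \emph{code}. The code contains the singletons of all elements. For each tuple of each relation $R$, take a fresh $t$. Add a set of size $3$ containing $t$, and for each $j$ a set of size $n_{R,j}$ containing $t$ and $v_j$. Fill up every set with fresh elements of its own.

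For each input relation $R$ of arity $k$, let $\Gamma$ contain the construct $\varphi_R(g,p_1,\dots,p_k)$ stating that:
\begin{itemize}
\item $\nu(g)$ and all $\nu(p_j)$ hold;
\item each $p_j$ marks exactly one singleton $\{v_j\}$, and no set of size $3$; and
\item $S_g$ satisfies $\Theta$ and $R(v_1,\dots,v_k)$.
\end{itemize}
Since $\Theta$ is universal, this can be written with prefix $\forall^*\exists^*\forall^*$.

Given a graph $G$, let $G_0$ consist of its triples and of the $\nu$-conjuncts of its statements. We claim that $G$ is satisfiable if and only if
\begin{enumerate}
\item $G_0$ is satisfiable;
\item no $\sim$-class is used both in a first and in a later argument position; and
\item for each class $\gamma$ used in first position, $\Theta$ is consistent with the set $F_\gamma$ of atoms $R([p_1],\dots,[p_k])$ such that $\varphi_R(g,p_1,\dots,p_k)\in G$ and $[g]=\gamma$.
\end{enumerate}
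Here $[p]$ is the class of the name in the term $p$. The conditions are necessary, because the marked sets depend only on the class, and a first argument marks a set of size $3$. Conversely, assume them. By Herbrand's theorem, $\Theta\land F_\gamma$ has a model whose elements are the classes occurring in $F_\gamma$. Let $\mathcal F_\gamma$ be its code. For each class $[p]$ used in a later position, let $\mathcal F_{[p]}=\{\{[p]\}\}$. Proposition~\ref{indep} gives a model of $G$.

Conditions 1 and 2 are decidable in polynomial time by Proposition~\ref{complete}, and condition 3 reduces to $Q$. In the other direction, map a set $F$ of input atoms to the graph $\{\varphi_R(g,p_{a_1},\dots,p_{a_k})\mid R(a_1,\dots,a_k)\in F\}$. Here $G_0$ constrains each property separately, so $\sim$ is the identity. The graph is thus satisfiable exactly when $F$ is consistent with $\Theta$, the case of empty $F$ being trivial. The last claim follows from Proposition~\ref{known}.3.
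\end{proof}

\section{The Four-Valued Semantics}\label{fourval}

We now use the semantics of \cite[Definition~5]{SC}. It gives each class or property term $t$ a positive extension, written $[\![t]\!]$ here. The sets $[\![t]\!]$ and $[\![\neg t]\!]$ need be neither disjoint nor exhaustive. Among its conditions are the following.
\begin{description}
\item[(S)] A triple $(a,p,\star_c)$ requires $\{a\}\times[\![c]\!]\subseteq[\![p]\!]$, and $y\in[\![\neg c]\!]$ whenever $(a,y)\in[\![\neg p]\!]$. The triple $(\star_c,p,a)$ is symmetric.
\item[(D)] A triple $(p,\dom,c)$ requires, for all $(x,y)\in[\![p]\!]$, that $x\in[\![c]\!]$ and $[\![\neg c]\!]\times\{y\}\subseteq[\![\neg p]\!]$.
\end{description}
A universal equality-free construct is now a universally closed conjunction of implications $A_1\land\dots\land A_m\to B_1\lor\dots\lor B_k$. Its atoms are built from class and property \emph{terms}, with $t$ and $\neg t$ treated as unrelated predicates. A statement holds if its arguments denote resources, classes and properties as appropriate, and the sentence is true of the positive extensions over the resources. A construct is \emph{Horn} if it is equivalent to one in which always $k\leq1$.

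\begin{theorem}\label{four}
Let $\Gamma$ be a finite set of universal equality-free constructs. Consider four-valued entailment of ground $\star$-free triples by ground graphs of $\rn+\Gamma$. If every construct is Horn, entailment is in P and has a finite sound and complete deductive system. Otherwise it is coNP-hard and has no such system.
\end{theorem}
\begin{proof}
Describe an interpretation by unary predicates for its domains, a binary predicate for class extensions and a ternary predicate for property extensions. The conditions of \cite[Definition~5]{SC} then become finitely many Horn rules, and so do Horn constructs. Apply them to the names, the keywords, one constant witnessing that each domain is non-empty, and the negations of all these. This yields either a contradiction or a finite least model. A ground $\star$-free triple is a single atom, so the first claim follows.

Suppose $\varphi\in\Gamma$ is not Horn. Shrink the head of each of its implications as far as possible while the implication remains entailed by $\varphi$. Some head $B_1\lor\dots\lor B_k$ keeps $k\geq2$ atoms. Replace the variables of this implication by fresh names, and let $T$ consist of $\varphi$ and the atoms of its body. Every model of $T$ satisfies some $B_i$. One model falsifies $B_1$, and another falsifies all of $B_2,\dots,B_k$.

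We reduce from validity of a 3-DNF $\Psi$. For each variable $v$, take a copy of $T$ with fresh names, and two classes $n_v$ and $n_{\bar v}$. Connect the copy of $B_1$ to $n_v$, and the copies of $B_2,\dots,B_k$ to $n_{\bar v}$, as follows. An atom $c(b)$ is connected to a class $n$ by
\[
(\star_c,g,o),\qquad(b,\neg g,\star_{\neg n}),
\]
with $g$ fresh. For an atom $p(a,b)$, add $(a,\neg p,\star_{\neg c})$ with $c$ fresh and connect $c(b)$. By (S), $n$ is non-empty whenever the atom holds.

Add $(o,\type,\mathtt{start})$. For each disjunct $l_1\land l_2\land l_3$ of $\Psi$, let $s_0=\mathtt{start}$ and $s_3=\mathtt{goal}$, take fresh $s_1,s_2,e_1,e_2,e_3$, and add for $i=1,2,3$
\[
(o',e_i,\star_{n_{l_i}}),\qquad(e_i,\dom,\neg s_{i-1}),\qquad(\neg e_i,\dom,s_i).
\]
By (S) and (D), if $o\in[\![s_{i-1}]\!]$ and $n_{l_i}$ is non-empty, then $o\in[\![s_i]\!]$. For each $v$, at least one of $n_v,n_{\bar v}$ is non-empty. So if $\Psi$ is valid, the graph entails $(o,\type,\mathtt{goal})$.

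Now take an assignment that falsifies $\Psi$. Let all domains be the set of all names and keywords and their negations, each denoting itself. Let $\dom$ consist of the listed pairs, and let $\type$ agree with the class extensions. Give all other keywords, and all negated keywords, empty extensions. Then only (S), (D), the asserted atoms and the statements remain to be satisfied.

For each copy of $T$, choose a model falsifying the atoms connected to the false literal. Pull it back to our domain along any map that respects its individual names. This preserves universal equality-free sentences. In the connections, let each fresh $c$ have the extension $\{y\mid(a,y)\in[\![p]\!]\}$, and let $[\![g]\!]=[\![c]\!]\times\{o\}$. Let $[\![n]\!]$ be $\{o\}$ if an atom connected to $n$ holds, and empty otherwise. The negations of these fresh names are empty.

For each disjunct, let $[\![s_i]\!]$ be $\{o\}$ if $n_{l_1},\dots,n_{l_i}$ are all non-empty, and empty otherwise. Put
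\[
[\![\neg s_i]\!]=\{o'\},\qquad[\![e_i]\!]=\{o'\}\times[\![n_{l_i}]\!],\qquad[\![\neg e_i]\!]=[\![s_{i-1}]\!]\times[\![n_{l_i}]\!].
\]
These sets satisfy (S) and (D). Each disjunct has a false literal, so $[\![\mathtt{goal}]\!]$ is empty. This proves coNP-hardness.

The graph is the union of a part that depends only on the variables and of one part per disjunct. So the monotone circuit argument of Proposition~\ref{hard}, applied to $\Psi=\neg\Phi$, excludes a finite deductive system.
\end{proof}

\section{Conclusions}

We have classified ground entailment for all finite $\forall^*\exists^*$ extensions of RDFS with classical negative statements, inverse and self. One condition on single constructs separates polynomial time and a finite deductive system from coNP-hardness. Unless P${}={}$NP, no such dichotomy holds for $\forall^*\exists^*\forall^*$ constructs. For universal equality-free constructs, the classical and the four-valued semantics have incomparable tractable classes: two-literal clauses in the first case and Horn rules in the second.

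We leave open whether a dichotomy for $\forall^*\exists^*$ constructs holds without inverse and self, and whether one holds for the prefix $\exists^*\forall^*\exists^*$. Existential constructs under the four-valued semantics, and conclusions with blank nodes, also remain to be classified.

\end{document}
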